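\documentclass[10pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\sinc}{sinc}

\title{Stable super-resolution from rotated multi-view measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how many views are needed to increase the resolution of a square-pixel camera by an integer factor $r$, without image prior, and with a noise amplification that does not grow with the size of the image. We work in the multi-view model of Puy and Vandergheynst, where the views differ by affine transformations. It is known that no number of translated views is enough. We prove that the answer is exactly $r^2+1$, and that it suffices to rotate one view by an arbitrarily small angle. For almost every large image, these views also determine the transformations, once a reference view is fixed. We then show that the best noise amplification achievable with rotations and zooms is of order $r^{3/2}$, below the quadratic limit of Baker and Kanade for translations, and that $O(r^2\log r)$ views attain it. Finally, we show that the angles must be chosen with care. When $r$ exceeds a small constant, almost every choice of finitely many angles leaves some two-pixel patterns invisible in all the views.
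\end{abstract}

\maketitle

\section{Introduction}

Multi-frame super-resolution combines several coarse pictures of a scene into a finer one. In \cite{PV}, Puy and Vandergheynst treat it as an instance of a multi-view problem in which an image and the geometric transformations between the views are estimated together. Their experiment doubles the resolution from $16$ or $30$ frames. It uses pixels that average over $2\times2$ blocks, affine transformations, and a Total Variation prior. Their analysis concerns the reconstruction algorithm. In this paper, we study the measurement operator itself.

For example, suppose that the camera of this experiment only translates. A pattern of fine columns, alternately positive and negative, then averages to zero in every pixel of every frame, and only the prior can set its amplitude. Suppose now that the camera also turns. The columns cross the pixels obliquely and leave a trace. The affine transformations, which appear in \cite{PV} as unknowns to be compensated, are thus also a source of information.

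We ask whether this information can replace the prior, how many views it takes, and how much the noise is then amplified.

\subsection{Problem formulation}

As in \cite{PV}, a discrete image $x\in\ell^2(\Z^2)$ represents the function
\[
X(u)=\sum_{k\in\Z^2}x_k\,\varphi(u-k),\qquad \varphi(u)=\phi(u_1)\phi(u_2).
\]
We assume throughout that $\phi$ is \emph{admissible}: it is real, even, compactly supported and piecewise polynomial, it has integral $1$, and
\begin{equation}\label{eq:adm}
\hat\phi(\xi)\neq0
\quad\text{and}\quad
B(\xi):=\sum_{k\in\Z}e^{-2\pi \mathrm{i} k\xi}\int_{k-1/2}^{k+1/2}\phi\ \neq0
\qquad\text{for all }|\xi|\le 1/2 .
\end{equation}
This covers the cubic interpolator used in \cite{PV} and piecewise constant images (see Section \ref{sec:examples}).

Let $r\ge2$ be an integer. The pixels of the sensor are the squares $Q_i=ri+[-r/2,r/2]^2$, with $i\in\Z^2$. A \emph{view} is an invertible affine map $\tau(u)=Mu+t$, and it provides the measurements
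\begin{equation}\label{eq:model}
(T_\tau x)_i=\frac1r\int_{Q_i}X\circ\tau .
\end{equation}
This is $r$ times the mean of $X$ over the footprint $\tau(Q_i)$. It is the integral observation model of \cite[Section 1.1]{PV}, before its approximation by a Riemann sum, and without foreground images. We say that a view is \emph{non-magnifying} if $|\det M|\ge1$, i.e., if its footprints have area at least $r^2$.

Given $l$ views $\tau_j$, we write $T_j=T_{\tau_j}$ and define $\sigma\geq 0$ by
\[
\sigma^2=\inf_{\norm{x}_2=1}\ \frac1l\sum_j\norm{T_jx}_2^2 .
\]
We define $\sigma_n$ in the same way for images supported on the grid $G=\{-N,\dots,N\}^2$ of $n=(2N+1)^2$ points. Then $1/\sigma_n$ is the worst-case noise amplification of least squares, and $\sigma_n$ decreases to $\sigma$. The views are called \emph{stable} if $\sigma>0$.

\subsection{Related works}

The limits of super-resolution have mostly been studied for translations. Baker and Kanade \cite{BK} show that square pixels and an integer factor give a singular system for any number of views. They also show that the condition number grows at least quadratically with the factor. Lin and Shum \cite{LS} give a perturbation analysis for local translations, and Litterio \emph{et al.} \cite{Lit} resolve the ambiguity with sparse priors.

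Several blurs without common spectral zeros can be inverted together \cite{BP}. The closest result to ours in this direction is due to Fu \emph{et al.} \cite[Theorem 5.7]{Fu}. They prove that three pairwise coprime pixel sizes, each used with all its integer translations, give a condition number bounded independently of $n$. With pixels of side at least $r$, this takes more than $3r^2$ views. We will see that the amplification of any such axis-parallel scheme is at least of order $r^2$.

For affine motion, observation models of the form \eqref{eq:model} are discussed in \cite{Roc}. The practical benefit of rotating the camera, or of using aperiodic pixels, is reported in \cite{BA,BLW}. Traonmilin \emph{et al.} \cite{TLA} study the interpolation part of the problem, where the pixel blur is left out. They obtain invertibility from $r^2$ views for a given image size, and they observe that the conditioning varies across the image with the local arrangement of the samples. Unknown translations of aliased signals are treated in \cite{Van}. To our knowledge, neither the smallest number of stable views nor the best amplification was known.

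Our proofs borrow several classical ideas. We use the Fourier analysis of shift-invariant systems \cite{RS} and a dimension count in the spirit of Landau \cite{Lan}. The averaging of the spectrum of a square over rotations and dilations comes from discrepancy theory \cite{Beck}. We also use the matrix Chernoff bound \cite{Tropp} and a discrete form of the IMS localization formula \cite{CFKS}.

\subsection{Main contribution and organization of the paper}

We prove that the smallest number of stable non-magnifying views is $r^2+1$. For the factor $2$ used in \cite{PV}, five views suffice and four never do. Generically, the same views also allow joint registration and reconstruction. We then prove that the optimal amplification with rotations and zooms is of order $r^{3/2}$, and we attain it with a number of views that is minimal up to a factor $\log r$.

In Section \ref{sec:design}, we describe the $r^2+1$ views and establish the main inequality. In Section \ref{sec:stability}, we deduce the exact number of views. Section \ref{sec:noise} is devoted to the noise amplification and to generic angles, and we conclude in Section \ref{sec:conclusion}. The case of unknown transformations is proved in the appendix.

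\subsection{Notations and definitions}

We write $e(t)=e^{2\pi \mathrm{i} t}$, $\sinc t=\sin(\pi t)/(\pi t)$, $\chi(\eta)=\sinc\eta_1\,\sinc\eta_2$, and $\T^2=\R^2/\Z^2$. The rotation of angle $\alpha$ is $R_\alpha$, the canonical basis of $\R^2$ is $(e_1,e_2)$, and $\delta_k$ is the unit impulse at $k$. The Fourier transforms are $\hat X(\xi)=\int X(u)e(-\xi\cdot u)\,du$ and $\hat x(\xi)=\sum_kx_ke(-\xi\cdot k)$, so that $\hat X=\hat x\hat\varphi$.

The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $x$, on $n$, or on the scale $L$ used in the proofs. Unless stated otherwise, they may depend on $\phi$, on $r$, and on the fixed views.

Condition \eqref{eq:adm} and the compact support of $\phi$ give, with constants depending only on $\phi$,
\begin{equation}\label{eq:riesz}
c\norm{x}_2^2\le\int_{[-1/2,1/2]^2}|\hat X|^2\le\norm{X}_{L^2}^2\le C\norm{x}_2^2 .
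\end{equation}
For a non-magnifying view, \eqref{eq:model} gives
\begin{equation}\label{eq:bounds}
\norm{T_\tau x}_2\le\norm{X}_{L^2}
\qquad\text{and}\qquad
\norm{T_\tau x}_2\le\norm{T_\tau x}_1\le r^{-1}\norm{X}_{L^1}.
\end{equation}
In particular, the condition number of the system is at most $C/\sigma$, with $C$ independent of $r$.

\section{An acquisition technique with one rotated view}\label{sec:design}

In this section, we build a stable system in two steps. First, $r^2$ translated views control all the frequencies away from finitely many lines. Then, one rotated view controls a neighborhood of these lines.

\subsection{Views in the Fourier domain}

Let $\tau(u)=Mu+t$ be a view and $\Lambda=(rM)^{-\top}\Z^2$. The means of $X$ over the footprints are the samples, on $rM\Z^2+t$, of the function whose Fourier transform is $F(\xi)=\hat X(\xi)\chi(rM^\top\xi)\in L^1$. Periodizing $F$ and using Parseval's identity yields
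\begin{equation}\label{eq:alias}
\norm{T_\tau x}_2^2=\frac1{|\det M|}\int_{\R^2/\Lambda}\Big|\sum_{\lambda\in\Lambda}F(\xi+\lambda)\,e(\lambda\cdot t)\Big|^2d\xi .
\end{equation}

\subsection{First step: the translated views}

Let $a_1,\dots,a_{r^2}$ be the points of $\{0,\dots,r-1\}^2$, and set
\begin{equation}\label{eq:trans}
\tau_j^*(u)=u+a_j+\tfrac{r-1}{2}(e_1+e_2),\qquad j=1,\dots,r^2 .
\end{equation}
In this section, $T_j$ is the operator of $\tau^*_j$. For a sequence $y$, let $(\Delta y)_i=y_{i+e_1+e_2}-y_{i+e_1}-y_{i+e_2}+y_i$. For $\epsilon>0$, let $\mathcal S_\epsilon\subset\T^2$ be the set of $\xi$ such that $r\xi_1$ or $r\xi_2$ is at distance less than $\epsilon$ from $\Z$.

The footprint $\tau_j^*(Q_i)$ is the union of the unit squares centered at $ri+a_j+\{0,\dots,r-1\}^2$. Hence the interlaced sequence $Y_{ri+a_j}=(\Delta T_jx)_i$ satisfies
\[
\hat Y(\xi)=\frac{\hat x(\xi)}{r}\prod_{m=1,2}\Big[B(\xi_m)\,\big(e(r\xi_m)-1\big)\sum_{p=0}^{r-1}e(p\xi_m)\Big].
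\]
By \eqref{eq:adm}, this product does not vanish on the compact set $\T^2\setminus\mathcal S_\epsilon$. Therefore,
\begin{equation}\label{eq:step1}
\int_{\T^2\setminus\mathcal S_\epsilon}|\hat x|^2\le C_\epsilon\sum_{j=1}^{r^2}\norm{\Delta T_jx}_2^2 .
\end{equation}
The differences $\Delta$ are not needed for stability, but they are essential in the appendix.

\subsection{Second step: the rotated view}

We add the view
\begin{equation}\label{eq:twist}
\tau_0^*(u)=R_\alpha u+t,\qquad\text{with }1,\ \cos\alpha,\ \sin\alpha\text{ linearly independent over }\mathbb{Q},
\end{equation}
where $t$ is arbitrary. Only countably many angles are excluded. For this view, $\Lambda=R_\alpha\Z^2/r$ and $F=\hat x\psi$, where $\psi(\xi)=\hat\varphi(\xi)\chi(rR_\alpha^\top\xi)$ is real.

As $\phi$ has bounded variation, $\psi$ is a product of four factors bounded by $C(1+|\xi\cdot v|)^{-1}$, for four pairwise non-parallel vectors $v$. For each $\xi$, at least three of them satisfy $|\xi\cdot v|\ge c|\xi|$. Thus $|\psi(\xi)|\le C(1+|\xi|)^{-3}$. Define
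\[
V(\xi)=\big(\psi(\xi+k)\big)_{k\in\Z^2}\in\ell^2(\Z^2),\qquad W_\lambda(\xi)=\langle V(\xi),V(\xi+\lambda)\rangle .
\]
Each $W_\lambda$ is continuous and $\Z^2$-periodic. One of $|\xi+k|$ and $|\xi+k+\lambda|$ is at least $|\lambda|/2$, so
\begin{equation}\label{eq:decay}
|W_\lambda(\xi)|\le\sum_k|\psi(\xi+k)\,\psi(\xi+k+\lambda)|\le C(1+|\lambda|)^{-3}.
\end{equation}
We can thus expand \eqref{eq:alias} into the absolutely convergent series
\begin{equation}\label{eq:expand}
\norm{T_0x}_2^2=\sum_{\lambda\in\Lambda}e(\lambda\cdot t)\int_{\T^2}W_\lambda(\xi)\,\hat x(\xi+\lambda)\,\overline{\hat x(\xi)}\,d\xi .
\end{equation}
The next lemma states that the rotated view misses no single frequency, and that two aliased frequencies cannot cancel each other.

\begin{lemma}\label{lem:two}
There exist $w_0>0$ and $\kappa\in(0,1)$ such that, for all $\xi$ and all $\lambda\in\Lambda\setminus\{0\}$,
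\[
W_0(\xi)\ge w_0\qquad\text{and}\qquad|W_\lambda(\xi)|\le\kappa\sqrt{W_0(\xi)\,W_0(\xi+\lambda)} .
\]
\end{lemma}

\begin{proof}
We first show that $V(\xi)\ne0$. If $\xi\in\Z^2$, this follows from $\psi(0)=1$. Otherwise, suppose that $\xi_1\notin\Z$, the other case being similar. By \eqref{eq:adm}, we can fix $k_2\in\Z$ with $\hat\phi(\xi_2+k_2)\neq0$. Poisson's formula gives, in $L^2_{\rm loc}(\R)$,
\[
\sum_{m\in\Z}e(m\xi_1)\,\phi(u-m)=\sum_{k_1\in\Z}\hat\phi(\xi_1+k_1)\,e\big((\xi_1+k_1)u\big).
\]
The left-hand side is piecewise polynomial. The right-hand side is nonzero by \eqref{eq:adm}, and none of its frequencies is zero. A finite sum of this kind is not a polynomial on any interval. Hence $\hat\phi(\xi_1+k_1)\ne0$ for infinitely many $k_1$.

When $k_1$ increases by $1$, the coordinates of $rR_\alpha^\top(\xi+k)$ increase by the irrational numbers $r\cos\alpha$ and $-r\sin\alpha$. Each coordinate is therefore an integer for at most one $k_1$, and the factor $\chi$ vanishes for at most two values of $k_1$. So $V(\xi)\neq0$, and $w_0=\min W_0$ is positive.

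Next, we show that $V(\xi)$ and $V(\xi+\lambda)$ are not proportional when $\lambda\ne0$. We have $\psi=\hat h$, where $h=r^{-2}\varphi*1_{R_\alpha Q_0}$. This function is continuous, compactly supported, and polynomial on each cell of a finite arrangement of lines. Set
\[
Z_\xi(u)=\sum_{k}e(k\cdot\xi)\,h(u-k)=\sum_k\psi(\xi+k)\,e\big((\xi+k)\cdot u\big).
\]
If $V(\xi+\lambda)=\gamma V(\xi)$, then $\gamma\neq0$ and $Z_{\xi+\lambda}(u)=\gamma\,e(\lambda\cdot u)Z_\xi(u)$. On some disc, $Z_\xi$ is a nonzero polynomial $P$ and $Z_{\xi+\lambda}$ is also a polynomial. Applying $(\lambda\cdot\nabla)^m$ with $m$ large gives $(2\pi \mathrm{i}|\lambda|^2+\lambda\cdot\nabla)^mP=0$. This is impossible, as one sees on the terms of highest degree.

Consequently, for each $\lambda\neq0$, the continuous periodic function $|W_\lambda(\xi)|/\sqrt{W_0(\xi)W_0(\xi+\lambda)}$ has a maximum smaller than $1$. By \eqref{eq:decay}, this maximum is below $1/2$ for all but finitely many $\lambda\in\Lambda$. This gives $\kappa$.
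\end{proof}

Two frequencies are all we have to handle, because $\mathcal S_\epsilon$ is made of strips in only two directions.

\begin{proposition}\label{prop:main}
For the views \eqref{eq:trans} and \eqref{eq:twist}, and for all $x\in\ell^2(\Z^2)$,
\begin{equation}\label{eq:main}
\norm{x}_2\le C\Big(\norm{T_0x}_2+\sum_{j=1}^{r^2}\norm{\Delta T_jx}_2\Big).
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:decay}, there is a finite symmetric set $\Lambda_0\subset\Lambda\setminus\{0\}$ such that
\[
\sum_{\lambda\notin\Lambda_0\cup\{0\}}\norm{W_\lambda}_\infty\le(1-\kappa)w_0/2 .
\]
For $\lambda\in\Lambda\setminus\{0\}$, we have $r\lambda=(m_1\cos\alpha-m_2\sin\alpha,\ m_1\sin\alpha+m_2\cos\alpha)$ with $m\in\Z^2\setminus\{0\}$. By \eqref{eq:twist}, neither coordinate is an integer. Choose $\epsilon$ so that both coordinates of $r(\lambda-\lambda')$ are at distance at least $2\epsilon$ from $\Z$, for all distinct $\lambda,\lambda'\in\Lambda_0\cup\{0\}$.

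Among the points $\xi+\lambda$ with $\lambda\in\Lambda_0\cup\{0\}$, at most one then lies in a vertical strip of $\mathcal S=\mathcal S_\epsilon$, and at most one in a horizontal strip. Hence
\[
\sum_{\lambda\in\Lambda_0}1_{\mathcal S}(\xi+\lambda)\le1\qquad\text{for all }\xi\in\mathcal S .
\]

Suppose first that $\hat x$ vanishes outside $\mathcal S$, and let $f=W_0|\hat x|^2$. The term $\lambda=0$ of \eqref{eq:expand} equals $\int f$. By Lemma \ref{lem:two} and the symmetry of $\Lambda_0$, the terms $\lambda\in\Lambda_0$ have total modulus at most
\[
\frac\kappa2\sum_{\lambda\in\Lambda_0}\int_{\T^2}\big(f(\xi)+f(\xi+\lambda)\big)1_{\mathcal S}(\xi)1_{\mathcal S}(\xi+\lambda)\,d\xi
=\kappa\int_{\mathcal S}f(\xi)\sum_{\lambda\in\Lambda_0}1_{\mathcal S}(\xi+\lambda)\,d\xi\le\kappa\int f .
\]
The remaining terms have total modulus at most $(1-\kappa)w_0\norm{x}_2^2/2$. As $\int f\ge w_0\norm{x}_2^2$, we obtain $\norm{T_0x}_2^2\ge(1-\kappa)w_0\norm{x}_2^2/2$.

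In general, write $x=x'+x''$ with $\hat x'=\hat x1_{\mathcal S}$. Then $\norm{x'}_2\le C\norm{T_0x'}_2\le C(\norm{T_0x}_2+\norm{x''}_2)$, and $\norm{x''}_2$ is bounded by \eqref{eq:step1}.
\end{proof}

\section{Stability analysis}\label{sec:stability}

We now show that the above technique uses the smallest possible number of views. We then check the hypotheses for usual generating functions.

\subsection{General stability result}

\begin{theorem}\label{th:count}
Let $\phi$ be admissible and $r\ge2$ be an integer. Let $\tau^*=(\tau_0^*,\dots,\tau_{r^2}^*)$ be given by \eqref{eq:trans} and \eqref{eq:twist}.
\begin{enumerate}
\item No family of at most $r^2$ non-magnifying views is stable.
\item The $r^2+1$ views $\tau^*$ are stable.
\item Assume moreover that $\phi$ is continuous, that $\sum_k\phi(u-k)=1$, and that $\sum_kk\,\phi(u-k)=u$. Fix a reference index $j_0$, and let $\Theta\ni\tau^*$ be a compact set of $(r^2+1)$-tuples $\tau$ of views with $\tau_{j_0}=\tau^*_{j_0}$. Then, for all large $n$ and Lebesgue almost every $x\in\R^G$, the only solution $(x',\tau)\in\R^G\times\Theta$ of
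\[
T_{\tau_j}x'=T_{\tau_j^*}x,\qquad j=0,\dots,r^2,
\]
is $(x,\tau^*)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first point, the idea is that $r^2$ views have no measurement to spare, while any two views measure the low frequencies twice. Adding views preserves stability, so we may assume that there are exactly $r^2$ of them. Let $T$ be the operator obtained by stacking $T_1,\dots,T_{r^2}$, and suppose that $\norm{Tx}_2\ge\gamma\norm{x}_2$ for all $x$, with $\gamma>0$. Let $A_j\ge r^2$ be the area of the footprints of the $j$th view, and $c_{j,i}$ be their centers.

Fix a nonzero smooth function $b$ supported in the unit disc, and set $b_a(u)=b((u-a)/L)$ for $a\in\R^2$ and $L\ge1$. Define a measurement vector $z^a$ by
\[
z^a_{1,i}=A_1b_a(c_{1,i})/r,\qquad z^a_{2,i}=-A_2b_a(c_{2,i})/r,\qquad z^a_{j,i}=0\ \text{ for }j\ge3 .
\]
Then $\langle z^a,Tx\rangle=\int X\,(b^{(1)}-b^{(2)})$, where $b^{(j)}$ equals $b_a(c_{j,i})$ on the $i$th footprint of the $j$th view. Each $b^{(j)}-b_a$ is bounded by $C/L$ and supported within distance $L+C$ of $a$. Hence, uniformly in $a$,
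\[
\norm{T^\top z^a}_2\le C\qquad\text{and}\qquad\norm{z^a}_2\ge cL-C .
\]

Fix $L$ so large that $z^a\neq0$, that $\norm{T^\top z^a}_2\le\gamma\norm{z^a}_2/2$, and that the footprints carrying $z^a$ and the support of $T^\top z^a$ lie within distance $2L$ of $a$. Let $a$ range over $5L\Z^2\cap[-N,N]^2$. The vectors $z^a$ have disjoint supports, and so do the vectors $T^\top z^a$. The $z^a$ thus span a space $\mathcal V$ of dimension at least $cN^2/L^2$, on which $\norm{T^\top z}_2\le\gamma\norm{z}_2/2$.

On the other hand, if $z=Tx$, then $\norm{T^\top z}_2\norm{x}_2\ge\norm{z}_2^2\ge\gamma\norm{z}_2\norm{x}_2$. Therefore $\mathcal V\cap T(\R^G)=\{0\}$. Both spaces are carried by the footprints within a bounded distance of $[-N,N]^2$, whose number is at most $\sum_j4N^2/A_j+O(N)$. As $T$ is injective, we get
\[
(2N+1)^2+cN^2/L^2\le4N^2+O(N),
\]
which is false for large $N$.

The second point follows from Proposition \ref{prop:main} and $\norm{\Delta y}_2\le4\norm{y}_2$. The third point is proved in Appendix \ref{app:proof}.
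\end{proof}

The third point concerns the joint estimation problem of \cite{PV}. Without noise, foreground or prior, it shows that the non-convex data fidelity term has the ground truth as its only global minimizer. Registration thus costs no additional view.

\subsection{Examples of admissible generating functions}\label{sec:examples}

The cubic interpolator of Keys \cite{Keys}, used in \cite{PV}, satisfies
\[
\hat\phi(\xi)=\sinc^3\!\xi\,\big(3\sinc\xi-2\cos\pi\xi\big).
\]
This is positive for $|\xi|\le1/2$, where $\sinc\xi\ge\cos\pi\xi$. Its integrals over the unit intervals centered at $0$, $\pm1$ and $\pm2$ are $161/192$, $3/32$ and $-5/384$, so $B>0$. It is continuous and reproduces affine functions. All three points of Theorem \ref{th:count} thus apply.

The same holds for linear interpolation, where $\hat\phi=\sinc^2$ and $B(\xi)=(3+\cos2\pi\xi)/4$. For the piecewise constant images of \cite{BK}, we have $\hat\phi=\sinc$ and $B=1$, and the first two points apply.

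\section{Noise amplification}\label{sec:noise}

In this section, the views are similarities: $M=sR_\alpha$ with $s\ge1$. We call \emph{random view} the view $\tau(u)=sR_\alpha(u+t')$, where $s$, $\alpha$ and $t'$ are independent and uniform in $[1,6/5]$, $[0,2\pi]$ and $Q_0$.

We will use the dipoles $d^k=\delta_k-\delta_{k+e_1}$. The function represented by $d^k$ has integral zero. It is supported in a disc centered at $k+e_1/2$, whose radius $\rho$ depends only on $\phi$. If this disc lies inside one footprint of a view $\tau$, then $T_\tau d^k=0$.

\subsection{Optimal amplification}

\begin{theorem}\label{th:noise}
Let $\phi$ be admissible. The following statements hold for all integers $r\ge2$, with constants that depend only on $\phi$.
\begin{enumerate}
\item Any finite family of similarities with $s_j\ge1$ satisfies $\sigma\le Cr^{-3/2}$. If no view is rotated, then $\sigma\le Cr^{-2}$.
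\item For $l$ independent random views, $\sigma_n\ge cr^{-3/2}$ with probability at least $1-n\exp(-cl/r^2)$.
\item There exist $l\le Cr^2\log r$ similarities, with $1\le s_j\le6/5$, such that $\sigma\ge cr^{-3/2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
In this proof, all constants depend only on $\phi$.

\emph{First point.} By \eqref{eq:bounds}, $\norm{T_jd^k}_2^2\le Cr^{-2}$. This quantity vanishes unless $k$ is within distance $\rho+1$ of the boundary of a footprint. For each $j$, these points $k$ have upper density at most $C/r$ in $\Z^2$. Averaging over $j$ and over $k\in G$, and letting $n\to\infty$, gives $\sigma^2\le Cr^{-3}$.

If no view is rotated, we use $d^k-d^{k+e_2}$ instead. It represents a tensor product of two functions of integral zero. Its measurements thus vanish unless $k$ is within distance $C$ of both a vertical and a horizontal boundary. These points have upper density at most $C/r^2$, so $\sigma^2\le Cr^{-4}$.

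\emph{Second point.} We start by showing that a random view satisfies
\begin{equation}\label{eq:beck}
w(\eta):=\E\,\chi(M^\top\eta)^2\ge c\,(1+|\eta|)^{-3}.
\end{equation}
The function $w$ is continuous. It is positive, since $w(0)=1$ and $M^\top\eta$ has a density for $\eta\neq0$. We may thus assume that $|\eta|\ge10$.

Write $M^\top\eta=s|\eta|(\cos\theta,\sin\theta)$, where $\theta$ is uniform and independent of $s$. With probability at least $c/|\eta|$, we have $|\theta|\le1/(4|\eta|)$. For such $\theta$, the second factor of $\chi$ is bounded below, and
\[
\chi(M^\top\eta)^2\ge c\,|\eta|^{-2}\sin^2(\pi s|\eta|\cos\theta).
\]
As $s$ varies, $s|\eta|\cos\theta$ covers an interval of length at least $1$. The mean of the squared sine is thus at least $1/4$, which proves \eqref{eq:beck}.

We now compare the views with the quadratic form
\[
\mathcal N(x)=\int_{\R^2}|\hat X(\xi)|^2\,\omega(r|\xi|)\,d\xi,\qquad\omega(t)=(1+\min(t,r))^{-3}.
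\]
By \eqref{eq:riesz}, the square $[-1/2,1/2]^2$ contributes at least $cr^{-3}\norm{x}_2^2$ to this integral. Its complement, where $r|\xi|\ge r/2$, contributes at most $Cr^{-3}\norm{x}_2^2$. Averaging \eqref{eq:alias} over $t'$ removes the cross terms. Using \eqref{eq:beck}, for $|\eta|\le r$ only, we obtain
\begin{equation}\label{eq:mean}
\E\norm{T_\tau x}_2^2\ge c\int_{[-1/2,1/2]^2}|\hat X(\xi)|^2\,w(r\xi)\,d\xi\ge c\,\mathcal N(x)\ge c\,r^{-3}\norm{x}_2^2 .
\end{equation}

For a single view, we apply the Cauchy--Schwarz inequality to the sum in \eqref{eq:alias}. As $rM^\top\Lambda=\Z^2$ and $r|\xi|\le|rM^\top\xi|$, this gives
\[
\norm{T_\tau x}_2^2\le\mathcal N(x)\,\sup_{\eta\in\R^2}\sum_{m\in\Z^2}\frac{\chi(\eta+m)^2}{\omega(|\eta+m|)} .
\]
We have $1/\omega(|\eta|)\le C/\omega(|\eta_1|)+C/\omega(|\eta_2|)$ and $\sum_{m\in\Z}\sinc^2(t+m)=1$. The supremum is thus at most $C\sum_{m\ge1}m^{-2}\min(m,r)^3\le Cr^2$. Together with \eqref{eq:mean}, this shows that the matrices $H_j$ of the forms $\norm{T_jx}_2^2$ on $\R^G$, and their common mean $\bar H$, satisfy
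\[
0\preceq H_j\preceq Cr^2\bar H\qquad\text{and}\qquad\bar H\succeq cr^{-3}I .
\]

The matrix Chernoff bound \cite[Theorem 1.1]{Tropp} implies the following. If $Y_j$ are independent $n\times n$ matrices with $0\preceq Y_j\preceq KI$ and $\sum_j\E Y_j=lI$, then $\sum_jY_j\succeq(l/2)I$ with probability at least $1-n\exp(-l/(8K))$. Taking $Y_j=\bar H^{-1/2}H_j\bar H^{-1/2}$ proves the second point.

\emph{Third point.} We remove the dependence on $n$ by rounding the random views. Let $D=C_1r^4$, where $C_1$ is a large integer. Identify $M^{-1}$ with a point of the annulus $\{5/6\le|z|\le1\}\subset\mathbb{C}$, and replace it by the nearest point of $D^{-1}(\Z+\mathrm{i}\Z)$ in this annulus. We keep $\tau(u)=M(u+t')$ with $t'$ uniform.

The matrix $M$ changes by at most $C/D$. As $\chi^2$ is Lipschitz, $w(\eta)$ changes by at most $Cr/D$ for $|\eta|\le r$. For $C_1$ large, \eqref{eq:beck} thus survives in this range with $c/2$ in place of $c$. The second point therefore holds for the rounded views, with constants independent of $C_1$.

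Take $N=L=rD$, so that $n\le C\,C_1^2r^{10}$. Once $C_1$ is fixed, some $l\le Cr^2\log r$ rounded views satisfy $\sigma_n^2\ge cr^{-3}$. Let $H=l^{-1}\sum_jT_j^\top T_j$. For $p\in L\Z^2$, we have $M_j^{-1}p\in r\Z^2$, so translating $x$ by $p$ only permutes the entries of $T_jx$. Any square of $L\times L$ points can be moved into $G$ by such a translation. Hence $\langle Hx,x\rangle\ge cr^{-3}\norm{x}_2^2$ whenever $x$ is supported in such a square.

Now let $x$ be arbitrary, and let $x^p$ be its restriction to $p+\{0,\dots,L-1\}^2$, for $p\in\Z^2$. Then $\sum_p\norm{x^p}_2^2=L^2\norm{x}_2^2$, and
\[
cr^{-3}\norm{x}_2^2\le\frac1{L^2}\sum_p\langle Hx^p,x^p\rangle=\sum_{k,k'}H_{kk'}x_kx_{k'}\prod_{m=1,2}\Big(1-\frac{|k_m-k'_m|}{L}\Big)_+ .
\]
We have $H_{kk'}=0$ unless $|k-k'|\le Cr$, and $|H_{kk'}|\le Cr^{-2}$ by \eqref{eq:bounds}. The rows of $H$ thus have $\ell^1$-norm at most $C$, and the product is within $Cr/L$ of $1$ wherever $H_{kk'}\ne0$. It follows that $\langle Hx,x\rangle\ge(cr^{-3}-C/D)\norm{x}_2^2$. Taking $C_1$ large ends the proof.
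\end{proof}

The two exponents have a simple meaning. Without rotation, some patterns are seen only by the corners of the pixels. With rotations and zooms, every pattern is seen as well as a dipole, which is seen by their sides.

\subsection{Influence of the rotation angles}

The views of Theorem \ref{th:count} share two orientations, and those of the third point of Theorem \ref{th:noise} share a period. One could expect generic angles to do at least as well. The opposite is true.

\begin{theorem}\label{th:generic}
Let $r>2\rho$ and $p=(1-2\rho/r)^2$.
\begin{enumerate}
\item Fix $l$ and $s_1,\dots,s_l\ge1$. For almost every $(\alpha_1,\dots,\alpha_l)$ and for all translations, the set of $k$ such that $T_1d^k=\dots=T_ld^k=0$ has lower density at least $p^l$. In particular, $\sigma_n=0$ for all large $n$.
\item For $l\le\log n/(3\log(1/p))$ independent random views, the probability that $\sigma_n=0$ tends to $1$ as $n\to\infty$.
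\end{enumerate}
\end{theorem}

\begin{proof}
Let $f$ be the indicator function, on $\T^2$, of the open square of side $1-2\rho/r$ centered at $0$. Its integral is $p$. Let $\zeta_j(k)=\tau_j^{-1}(k+e_1/2)/r\in\T^2$. As $s_j\ge1$, the condition $f(\zeta_j(k))=1$ places the support of the dipole inside one footprint, so that $T_jd^k=0$.

By Weyl's criterion, the points $(\zeta_1(k),\dots,\zeta_l(k))$, $k\in G$, become equidistributed in $\T^{2l}$ unless $\sum_js_j^{-1}R_{\alpha_j}m_j\in r\Z^2$ for some $m_j\in\Z^2$ not all zero. If $m_j\neq0$ and the other angles are fixed, this relation holds for finitely many $\alpha_j\in[0,2\pi]$. There are countably many relations, and the first point follows.

For a random view, $\zeta_j(k)$ is uniform, and averaging over $t'$ gives
\[
\E\,f(\zeta_j(k))f(\zeta_j(k'))=\sum_{m\in\Z^2}|\hat f(m)|^2\ \E\,e\big(m\cdot M^{-1}(k-k')/r\big).
\]
For $m\ne0$ and $k\neq k'$, the average over $\alpha$ is the Bessel function $J_0(2\pi|m||k-k'|/(rs))$, which is $O(|k-k'|^{-1/2})$. The sum is thus at most $p^2(1+C|k-k'|^{-1/2})$.

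Choose at least $cn^{1/2}$ dipoles supported in $G$, at mutual distances at least $n^{1/4}$. Let $S$ be the number of those for which $f(\zeta_j(k))=1$ for all $j$. Then $\E S\ge cn^{1/2}p^l\ge cn^{1/6}$, and
\[
\mathbb{P}(S=0)\le\frac{\operatorname{Var}S}{(\E S)^2}\le\frac1{\E S}+(1+Cn^{-1/8})^l-1\longrightarrow0 .\qedhere
\]
\end{proof}

The condition $r>2\rho$ holds for $r\ge3$ with piecewise constant images, where $2\rho=\sqrt5$. It holds for $r\ge7$ with the cubic interpolator, where $2\rho=\sqrt{41}$. For any such fixed $r$, Theorems \ref{th:noise} and \ref{th:generic} show that the number of random views needed is of exact order $\log n$.

\subsection{Limitations of our results}

First, we do not estimate $\sigma$ for the $r^2+1$ views, and it may be small. Lemma \ref{lem:two} uses the spectral replicas of a piecewise polynomial $\phi$, and it does not cover ideal band-limited interpolation. The lower bound \eqref{eq:mean} uses the base band only, but it involves large rotations as well as zooms. The optimal amplification for rigid motions remains open.

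Second, Theorem \ref{th:generic} says nothing about generic angles for $r=2$.

Finally, the third point of Theorem \ref{th:count} is a uniqueness statement. It does not show that the algorithm of \cite{PV} finds this solution. Occlusions and optical blur are not considered, and we report no numerical experiment.

\section{Conclusion}\label{sec:conclusion}

We studied the measurement operator of multi-view super-resolution with square pixels. No number of translations makes it stable, and neither do $r^2$ non-magnifying affine views. One rotated view added to $r^2$ translated ones is enough, and generically it also makes the transformations identifiable. With $O(r^2\log r)$ similarities, the noise amplification reaches its optimal order $r^{3/2}$. We do not know whether the factor $\log r$ can be removed.

\appendix
\section{}\label{app:proof}

We prove the third point of Theorem \ref{th:count}. Let $T_j$ be the operator of $\tau_j^*$, let $c_{j,i}$ be the centers of its footprints, and let $q=6r^2$ be the number of free parameters. Constants may depend on $\Theta$, but not on $\tau\in\Theta$. We construct $q+1$ independent smooth images such that no nonzero combination of them, measured with $\tau\neq\tau^*$, can be explained by $\tau^*$. We then count dimensions.

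\emph{Test functions.} Let $U\subset(-1,1)^2$ be an open convex quadrilateral whose diagonals cut each other in the ratios $1:2$ and $1:3$. An affine map preserving $U$ preserves these ratios, so it fixes the vertices and is the identity. Let $b_0$ be a smooth function that is positive on $U$ and zero elsewhere. Let $\mathcal B$ be the span of $b_0,u_1b_0,\dots,u_1^qb_0$. Every nonzero $b\in\mathcal B$ has support $\bar U$.

Let $\mathcal K$ be a compact set of invertible affine maps, and $|\cdot|$ be a norm on affine maps. We claim that, for all $g\in\mathcal K$ and all $b\in\mathcal B$ with $\norm{b}_{L^2}=1$, the function $\beta=b\circ g-b$ satisfies
\begin{equation}\label{eq:test}
\norm{\nabla\beta}_\infty+\norm{\nabla^2\beta}_\infty\le C|g-\mathrm{id}|
\qquad\text{and}\qquad
\norm{\beta}_{L^2}\ge c\,|g-\mathrm{id}| .
\end{equation}
The first bound holds because $b$ is smooth and $\beta$ is supported in a fixed ball. If the second fails, then $\norm{\beta}_{L^2}/|g-\mathrm{id}|\to0$ along a sequence $(b_m,g_m)\to(b,g)$. If $g\ne\mathrm{id}$, then $b\circ g=b$, so $g$ preserves $U$, which is impossible. If $g=\mathrm{id}$, a subsequence of $(g_m-\mathrm{id})/|g_m-\mathrm{id}|$ converges to a nonzero affine vector field $v$ with $v\cdot\nabla b=0$. Its flow is a nontrivial group of affine maps preserving $U$, which is also impossible.

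For a smooth $\beta$ supported in a fixed ball and for $L\ge1$, let $x^\beta_k=\beta(k/L)$. By hypothesis, $\varphi$ is Lipschitz and reproduces affine functions. Subtracting the first-order Taylor polynomial of $\beta(\cdot/L)$ around any point shows that $x^\beta$ represents the function
\begin{equation}\label{eq:quasi}
X^\beta(u)=\beta(u/L)+E(u),\qquad\text{with }\ \norm{E}_\infty+\operatorname{Lip}(E)\le C\norm{\nabla^2\beta}_\infty L^{-2},
\end{equation}
where $E$ vanishes for $|u|>CL$.

\emph{Wrong transformations are detected.} Let $\tau\in\Theta\setminus\{\tau^*\}$, and let $b\in\mathcal B$ have unit norm. Set
\[
g_j=\tau_j\circ(\tau_j^*)^{-1},\quad \tilde g_j(u)=g_j(Lu)/L,\quad\beta_j=b\circ\tilde g_j-b,\quad\delta=\max_j|\tilde g_j-\mathrm{id}|>0 .
\]
The maps $\tilde g_j$ stay in a compact set $\mathcal K$ independent of $\tau$ and $L$.

The entry $(T_{\tau_j}x^b-T_jx^b)_i$ is $r$ times the mean of $X^b\circ g_j-X^b$ over $\tau_j^*(Q_i)$. This function vanishes for $|u|>CL$, and $|g_j(u)-u|\le C\delta L$ elsewhere. Hence \eqref{eq:test} and \eqref{eq:quasi} give
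\begin{align*}
(T_{\tau_j}x^b-T_jx^b)_i&=r\beta_j(c_{j,i}/L)+O(\delta/L),\\
(T_jx^{\beta_0})_i&=r\beta_0(c_{j,i}/L)+O(\delta/L),
\end{align*}
where all the terms vanish except for $O(L^2)$ indices $i$.

Suppose that some $x\in\ell^2(\Z^2)$ satisfies $T_jx=T_{\tau_j}x^b$ for all $j$. Then $z=x-x^b-x^{\beta_0}$ satisfies
\begin{equation}\label{eq:z}
(T_jz)_i=r(\beta_j-\beta_0)(c_{j,i}/L)+O(\delta/L).
\end{equation}
The main term is zero for $j=0$. For every $j$, it varies by $O(\delta/L)$ between neighboring pixels. Thus $\norm{T_0z}_2\le C\delta$ and $\norm{\Delta T_jz}_2\le C\delta$. Proposition \ref{prop:main} yields $\norm{z}_2\le C\delta$, and so $\norm{T_jz}_2\le C\delta$ for all $j$.

On the other hand, comparing the sum of squares in \eqref{eq:z} with an integral gives
\[
\norm{T_jz}_2\ge L\norm{\beta_j-\beta_0}_{L^2}-C\delta .
\]
Therefore $\norm{\beta_j-\beta_0}_{L^2}\le C\delta/L$ for all $j$. As $\beta_{j_0}=0$, we get $\max_j\norm{\beta_j}_{L^2}\le C\delta/L$. This contradicts \eqref{eq:test} as soon as $L$ exceeds a constant independent of $\tau$ and $b$. We fix such an $L$ and take $N\ge L$, so that $x^b\in\R^G$ for all $b\in\mathcal B$.

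\emph{Dimension count.} Let $T(\tau)$ be the matrix that stacks the operators $T_{\tau_j}$ on $\R^G$. Over $\Theta$, only finitely many of its rows are nonzero, and its entries are Lipschitz in $\tau$. Let $\Pi$ be the orthogonal projector onto the orthogonal complement of the range of $T(\tau^*)$. We have just shown that $b\mapsto\Pi T(\tau)x^b$ is injective on $\mathcal B$. Hence $\Pi T(\tau)$ has rank at least $q+1$ for all $\tau\ne\tau^*$.

The set $\Theta\setminus\{\tau^*\}$ is thus a finite union of relatively open sets, on each of which a fixed minor of order $q+1$ of $\Pi T(\tau)$ is nonzero. Suppose that $T(\tau)x'=T(\tau^*)x$ with $\tau$ in one of these sets. Then $\Pi T(\tau)x'=0$. By Cramer's rule, $x'$ is a locally Lipschitz function of $\tau$ and of $n-q-1$ of its own coordinates. So is $x=T(\tau^*)^{+}T(\tau)x'$, where the left inverse $T(\tau^*)^+$ exists by the second point.

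All such images $x$ therefore lie in finitely many locally Lipschitz images of subsets of $\R^{q}\times\R^{n-q-1}$, which have measure zero in $\R^G$. For any other $x$, we must have $\tau=\tau^*$, and then $x'=x$ by the second point. \qed

\end{document}
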